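# Optimum Denoising of Markov Sources Under Channel Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

A discrete signal of unknown statistics can be denoised optimally when the memoryless channel that corrupted it is known. When the channel is uncertain, different source-channel pairs may produce the same noisy process, and earlier work therefore turned to a worst-case criterion. We show that, for binary Markov sources and binary symmetric channels, this ambiguity occurs only in the i.i.d. case. Specifically, if a stationary binary Markov random field on $\mathbb Z^d$ is still Markov, of any finite range, after independent bit flips with probability in $(0,1/2)$, then it is i.i.d. No rank, positivity, mixing or genericity condition is placed on the source. We then construct a single denoiser that attains the Bayes envelope for every ergodic binary Markov field that is not i.i.d., without knowing the source, its range or the crossover probability. From $N$ symbols it estimates the crossover probability to within $O(\sqrt{\log N/N})$, even at a phase transition, and it runs in nearly linear time. For general alphabets we give a single-letter characterization of the positive channels that preserve the Markov property of some non-i.i.d. source. The $M$-ary symmetric channel does so if and only if $M\ge4$.

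## I. INTRODUCTION

The discrete universal denoiser (DUDE) of [18] asymptotically matches the Bayes-optimal scheme for any stationary source, provided it is given the channel. Gemelos, Sigurjónsson and Weissman [11], [12] asked what remains possible when the channel is only known to belong to a set, such as the binary symmetric channels (BSCs) with crossover probability in $[0,\mathcal U]$. They observed that a Bernoulli output may be either a clean signal or pure noise, so that no denoiser is optimal for all source-channel pairs. They then developed minimax denoisers.

This counterexample has no memory, whereas the usual models for text and images are Markov chains and Markov random fields. It is natural to ask whether channel uncertainty costs anything for such sources. The experiments of [12] suggest that the cost can be small. There the DUDE is run with an estimate of $\Gamma(P_{\mathbf Z})$, the largest crossover probability that can give rise to the output law. However, a binary Markov field whose conditional probabilities are bounded away from zero is itself the output of a noisy BSC [13]. Thus $\Gamma(P_{\mathbf Z})$ strictly overestimates the noise for every such source.

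Our main result is that the asymptotic cost is zero for *every* ergodic binary Markov source that is not i.i.d. Among all crossover probabilities consistent with the output, exactly one corresponds to a Markov input, even when inputs of all ranges are allowed to compete.

Earlier identifiability results restrict the model. First-order hidden Markov chains are identifiable for generic parameters [16], [3], and under rank conditions on the transitions together with conditions that distinguish the emission laws [10], [2]. The latter conditions fail when a higher-order chain is rewritten as a chain on blocks, since many states then share an emission law. For random fields, consistent estimators are known for the nearest-neighbor Ising model [9]. Consistency of maximum likelihood is known within a given finite-dimensional family [7], but this presupposes identifiability, which can fail on finite graphs [6]. It is well known that hidden Markov processes are usually not Markov [14], and a given one-dimensional model can be tested algebraically [5]. To our knowledge, the exceptions had not been determined for binary sources of arbitrary range, even when $d=1$. On the denoising side, [1] estimates the channel iteratively, and [8] attains the Bayes envelope over countable families of i.i.d. models that are assumed to be identifiable.

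Notation is fixed in Section II. In Section III we prove that noise destroys the Markov property. The proof finds two observations, on opposite sides of a site, that are uncorrelated both given the clean symbol at that site and given the noisy one. The use of several views of one hidden symbol is familiar from [3]. Here one view comes from the Markov property of the input and the other from that of the output.

In Section IV we turn this into an estimator of the crossover probability. In Section V we combine the estimator with the DUDE and prove that the resulting scheme is optimal. Section VI shows by examples why the assumptions are needed, and Section VII treats larger alphabets. We conclude in Section VIII.

## II. DEFINITIONS AND NOTATION

Signals are indexed by $\mathbb Z^d$, $d\ge1$, and take values in an alphabet $\mathcal A$ of size $M\geq 2$. The clean field is $\mathbf X$ and the noisy field is $\mathbf Z$. We write $X_D$ for the restriction to a set $D$, and $X_{\ne i}$ for the restriction to all sites other than $i$. Let
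$$B_l=\{-l,\dots,l\}^d,\qquad B_l^\circ=B_l\setminus\{0\},\qquad b_l=|B_l|.$$
Stationarity and ergodicity refer to the group of all translations.

*Definition 1:* A stationary field $\mathbf X$ is *Markov of radius $r$* if, for some kernel $\gamma$,
$$P(X_0=a\mid X_{\ne0})=\gamma(a\mid X_{B_r^\circ})\quad\text{a.s., for all }a\in\mathcal A. \tag{1}$$
It is a *Markov field* if this holds for some finite $r$.

The definition covers stationary Markov chains of every order and stationary Gibbs fields of finite-range potentials. Forbidden patterns are allowed. Radius zero means i.i.d.

A *channel* is an invertible $M\times M$ stochastic matrix $\Pi$, applied independently at each site. It is *positive* if all its entries are. The symmetric channel $\Pi_t$ has diagonal entries $1-t$ and off-diagonal entries $t/(M-1)$. For $M=2$ it is the BSC($t$).

For a real function $p$ on $\mathcal A^D$, with $D$ finite, $p(x_T)$ denotes its marginal on $T\subset D$. For a matrix $Q$ with unit row sums, let $p*Q=pQ^{\otimes D}$. This operation commutes with taking marginals, and $(p*Q)*Q'=p*(QQ')$. We write the output law as $P_{\mathbf Z}=P_{\mathbf X}*\Pi$. Applying $\Pi^{-1}$ shows that $P_{\mathbf Z}$ and $\Pi$ determine $P_{\mathbf X}$, and that $\mathbf Z$ is i.i.d. if and only if $\mathbf X$ is.

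A denoiser observes the $N=b_n$ symbols $Z_{B_n}$ and produces reconstructions $\hat X_i$. Under a loss function $\Lambda:\mathcal A^2\to[0,\Lambda_{\max}]$, its normalized loss is
$$L_n=\frac1N\sum_{i\in B_n}\Lambda(X_i,\hat X_i).$$
The Bayes envelope is
$$\mathbb D(P_{\mathbf X},\Pi)=E\Big[\min_{\hat x}E[\Lambda(X_0,\hat x)\mid\mathbf Z]\Big]. \tag{2}$$
Every denoiser, including one that knows the source and the channel, satisfies $EL_n\ge\mathbb D(P_{\mathbf X},\Pi)$.

## III. NOISE AND THE MARKOV PROPERTY

*Theorem 1:* Let $\mathbf X$ be a binary Markov field on $\mathbb Z^d$, and let $\mathbf Z$ be its output through a positive channel. If $\mathbf Z$ is a Markov field, then $\mathbf X$ is i.i.d.

*Corollary 1:* Let $\mathbf X$ and $\mathbf X'$ be binary Markov fields of arbitrary radii, with $\mathbf X$ not i.i.d. If $P_{\mathbf X}*\Pi_\delta=P_{\mathbf X'}*\Pi_{\delta'}$ for some $\delta,\delta'\in[0,1/2)$, then $\delta=\delta'$ and $P_{\mathbf X}=P_{\mathbf X'}$.

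The first two subsections hold for any alphabet.

### A. Witnesses

Fix a translation-invariant total order $<$ on $\mathbb Z^d$, for example the lexicographic order. We look for a site before the origin which, in a suitable context, depends on the origin and on nothing beyond it.

*Definition 2:* A *left witness* for $\mathbf X$ consists of a site $v<0$, a finite set $C\subset\{j:j<0\}\setminus\{v\}$, an event $\{X_C=c\}$ of positive probability, and functions $g,\varphi:\mathcal A\to\mathbb R$ such that
$$E[g(X_v)\mid X_{\ne v}]=\varphi(X_0)\quad\text{a.s. on }\{X_C=c\}, \tag{3}$$
and $\varphi(X_0)$ is not a.s. constant on $\{X_C=c\}$. We call $\varphi$ the *response* of the witness. Its *support* is $\{a:P(X_0=a,X_C=c)>0\}$. A *right witness* is a left witness for the reversed order.

*Lemma 1:* Suppose a Markov field $\mathbf X$ has no left witness, or has no right witness. Then, for every finite $D$, the variables $X_i$, $i\in D$, are conditionally independent given $X_{D^c}$.

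**Proof:** By symmetry it suffices to treat left witnesses. List $B_r^\circ$ as $j_1<\dots<j_m$. Let $s\ge0$ be the least index such that the vector $\gamma(\cdot\mid X_{B_r^\circ})$ is a.s. a function of $X_{j_1},\dots,X_{j_s}$.

Suppose $s\ge1$ and $j_s>0$. By minimality, some pattern on $j_1,\dots,j_{s-1}$ has two extensions to $j_s$, both of positive probability, that give different values of $\gamma(a\mid\cdot)$ for some $a$. Taking $g=1_{\{a\}}$ and translating by $-j_s$ gives a left witness with $v=-j_s$.

Hence, if there is no left witness, the law of $X_i$ given $X_{\ne i}$ is a function of $(X_j)_{j<i}$ for every $i$. We now use induction on $|D|$. Let $i=\min D$. The law of $X_i$ given $X_{\ne i}$ is a function of $X_{D^c}$, so $X_i$ and $X_{D\setminus\{i\}}$ are independent given $X_{D^c}$. The law of $X_{D\setminus\{i\}}$ given $X_{D^c}$ therefore equals its law given $(X_{D^c},X_i)$. The latter is a product law by the induction hypothesis. □

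### B. Reduction to a Single Letter

For a distribution $\mu$ on $\mathcal A$, let $\xi\sim\mu$ be a single input letter and let $\zeta$ be the corresponding channel output. The key condition is
$$\operatorname{Cov}\big(\varphi(\xi),\psi(\xi)\mid\zeta=z\big)=0\quad\text{for all }z\in\mathcal A. \tag{4}$$

*Proposition 1:* Let $\Pi$ be positive. Suppose that $\mathbf X$ is a Markov field that is not i.i.d., and that its output $\mathbf Z$ is a Markov field. Then $\mathbf X$ has a left witness and $\mathbf Z$ has a right witness.

Moreover, take any left witness of $\mathbf X$, with response $\varphi$ and support $S$, and any right witness of $\mathbf Z$, with response $\chi$. Then there are a distribution $\mu$ with support $S$ and a function $\psi$ that satisfy (4) and
$$E[\psi(\xi)\mid\zeta=z]=\chi(z)\quad\text{for all }z. \tag{5}$$
In particular, both $\varphi$ and $\psi$ are nonconstant on $S$.

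**Proof:** Positivity of the channel gives, for every finite $D$ and every pattern $z$,
$$P(Z_D=z\mid\mathbf X,Z_{D^c})\ge\big(\min_{a,b}\Pi(a,b)\big)^{|D|}>0. \tag{6}$$

*Step 1: $\mathbf Z$ has a right witness.* Let $\mathbf Z$ have radius $r'$ and kernel $\gamma'$, and suppose it has no right witness. By Lemma 1 and (6), the law of $Z_{B_{r'}}$ given the remaining sites is a.s. a product law with full support. Under this law, the distribution of $Z_0$ given $Z_{B_{r'}^\circ}=z$ is $\gamma'(\cdot\mid z)$ for every $z$. So $\gamma'(\cdot\mid z)$ does not depend on $z$. Then $\mathbf Z$ is i.i.d., and so is $\mathbf X$, a contradiction.

*Step 2: The witness remains valid given the clean field elsewhere.* Fix any right witness $(w,C',c',g',\chi)$ of $\mathbf Z$, and put
$$\mathcal F=\{Z_{C'}=c'\},\qquad W=g'(Z_w),\qquad D=C'\cup\{0,w\}\subset\{j:j\ge0\}.$$
We claim that
$$E[W\mid Z_0,Z_{C'},X_{D^c}]=\chi(Z_0)\quad\text{a.s. on }\mathcal F. \tag{7}$$
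We use channel inversion, as in [18]. For a finite $T\subset D^c$ and a pattern $x$ on $T$, let $h=\prod_{j\in T}\Pi^{-1}(Z_j,x_j)$. Then $E[h\mid\mathbf X,Z_D]=1\{X_T=x\}$. Consequently, for every $z$,
$$E\big[1\{X_T=x\}\,1\{Z_0=z\}\,1_{\mathcal F}\,(W-\chi(z))\big]=E\big[h\,1\{Z_0=z\}\,1_{\mathcal F}\,(W-\chi(z))\big].$$
The right side vanishes by the witness property, because its first three factors are functions of $Z_{\ne w}$. The cylinders $\{X_T=x\}$ generate the $\sigma$-field of $X_{D^c}$, so (7) follows.

*Step 3: $\mathbf X$ has a left witness.* Suppose not. By Lemma 1 the $X_i$, $i\in D$, are independent given $X_{D^c}$, and hence so are the $Z_i$, $i\in D$. The left side of (7) then equals $E[W\mid X_{D^c}]$. By (6), each event $\mathcal F\cap\{Z_0=z\}$ has positive probability given $X_{D^c}$. Thus $E[W\mid X_{D^c}]=\chi(z)$ a.s. for every $z$. This is impossible, since $\chi$ is not constant.

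*Step 4: Joining the witnesses.* Fix any left witness $(v,C,c,g,\varphi)$ of $\mathbf X$, and put $\mathcal E=\{X_C=c\}$ and $V=g(X_v)$. All sites of $C\cup\{v\}$ precede the origin, so they lie in $D^c$. By (6), $P(\mathcal E\cap\mathcal F)>0$. Let $\tilde E$ denote expectation given $\mathcal E\cap\mathcal F$, and let $\mu$ be the law of $X_0$ given this event. Again by (6), $\mu$ has support $S$. Define $\psi(a)=\tilde E[W\mid X_0=a]$ for $a\in S$, and $\psi=0$ elsewhere. Then
$$\tilde E[V\mid X_0,Z_0,W]=\varphi(X_0), \tag{8}$$
$$\tilde E[W\mid Z_0,V]=\chi(Z_0), \tag{9}$$
$$\tilde E[W\mid X_0,Z_0]=\psi(X_0). \tag{10}$$

For (8), note that $v\notin D$, so $E[V\mid X_{\ne v},Z_D]=E[V\mid X_{\ne v}]$. This equals $\varphi(X_0)$ on $\mathcal E$, and $\mathcal E,\mathcal F,X_0,Z_0,W$ are all determined by $(X_{\ne v},Z_D)$.

Equation (9) follows from (7), because $\mathcal E$ and $V$ are determined by $X_{D^c}$.

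For (10), note that $\mathcal E,\mathcal F,W$ are determined by $(\mathbf X,Z_{\ne0})$. Given these and $X_0$, the symbol $Z_0$ has law $\Pi(X_0,\cdot)$. This also shows that, given $\mathcal E\cap\mathcal F$, the pair $(X_0,Z_0)$ is distributed as $(\xi,\zeta)$.

By (10) and (9), $\tilde E[\psi(X_0)\mid Z_0]=\tilde E[W\mid Z_0]=\chi(Z_0)$, which is (5). Finally, we compute one quantity in two ways. By (8) and then (10),
$$\tilde E[VW\mid Z_0]=\tilde E[\varphi(X_0)W\mid Z_0]=\tilde E[\varphi(X_0)\psi(X_0)\mid Z_0].$$
By (9) and then (8) and (5),
$$\tilde E[VW\mid Z_0]=\tilde E[V\mid Z_0]\,\chi(Z_0)=\tilde E[\varphi(X_0)\mid Z_0]\;\tilde E[\psi(X_0)\mid Z_0].$$
Equating the two expressions gives (4). □

### C. The Binary Case

**Proof of Theorem 1:** Suppose $\mathbf X$ is not i.i.d., and take $\mu,\varphi,\psi$ from Proposition 1. Then $S=\{0,1\}$. Since the channel is positive, $q=P(\xi=1\mid\zeta=0)$ lies in $(0,1)$. The covariance in (4) at $z=0$ is
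$$q(1-q)\big(\varphi(1)-\varphi(0)\big)\big(\psi(1)-\psi(0)\big)\ne0,$$
a contradiction. □

**Proof of Corollary 1:** The common output is not i.i.d., so neither is $\mathbf X'$, and the two fields play symmetric roles. Suppose $\delta>\delta'$. Then $\Pi_\delta=\Pi_\epsilon\Pi_{\delta'}$ with $\epsilon=(\delta-\delta')/(1-2\delta')\in(0,1/2)$. Inverting $\Pi_{\delta'}$ gives $P_{\mathbf X'}=P_{\mathbf X}*\Pi_\epsilon$, contrary to Theorem 1. Hence $\delta=\delta'$, and inverting the channel gives $P_{\mathbf X}=P_{\mathbf X'}$. □

## IV. ESTIMATING THE CROSSOVER PROBABILITY

In this section and the next, the alphabet is binary and the true channel is $\Pi_\delta$, where $\delta\in[0,\mathcal U]$ and $\mathcal U<1/2$ is given. We keep the symbol $M$ for the alphabet size so that the arguments can be reused in Section VII.

### A. Construction of the Estimator

The estimator of [12] inverts a candidate channel and checks that the result is nonnegative. We check in addition that the result is Markov. The second check resembles the fluctuation tests used for noiseless data in [15].

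Let $\|\cdot\|$ be the maximum absolute row sum, and let $\kappa=\max_{0\le t\le\mathcal U}\|\Pi_t^{-1}\|\ge1$. Since $\|\Pi_t-\Pi_s\|=2|t-s|$,
$$\|\Pi_t^{-1}-\Pi_s^{-1}\|\le2\kappa^2|t-s|,\qquad s,t\in[0,\mathcal U]. \tag{11}$$
Let $k=k_n$ be the largest integer with $b_k\le\sqrt{\ln N}$, and put
$$I=B_{n-k},\qquad\eta=\sqrt{\frac{\ln N}{N}},\qquad\tau_l=(64M\kappa^3)^{b_l}\,\eta .$$
For $l\le k$, let $\hat Q_l$ be the empirical distribution of the patterns $Z_{i+B_l}$, $i\in I$, and let $\hat P_l^t=\hat Q_l*\Pi_t^{-1}$.

For a real function $p$ on $\mathcal A^{B_l}$ and $0\le R\le l$, define
$$H_R(p)(x)=p(x)\,p(x_{B_R^\circ})-p(x_{B_l^\circ})\,p(x_{B_R}). \tag{12}$$
By martingale convergence, a stationary field is Markov of radius $R$ if and only if $H_R$ vanishes on its $B_l$-marginal for every $l\ge R$.

For $R\le k$, call a point $t$ of the grid $[0,\mathcal U]\cap N^{-1/2}\mathbb Z$ *$R$-admissible* if
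$$\hat P_l^t(x)\ge-\tau_l\quad\text{and}\quad|H_R(\hat P_l^t)(x)|\le\tau_l\qquad\text{for all }R\le l\le k,\ x\in\mathcal A^{B_l}. \tag{13}$$
Let $\hat r$ be the least $R$ for which there is an $R$-admissible point. It exists because $0$ is $k$-admissible. Let $\hat\delta$ be the largest $\hat r$-admissible point.

### B. Performance Guarantee

*Theorem 2:* Let $\mathbf X$ be an ergodic binary Markov field that is not i.i.d., and let $r$ be its least radius. Then, almost surely, $\hat r=r$ for all large $n$, and
$$|\hat\delta-\delta|=O\big(\sqrt{\ln N/N}\big).$$

The implied constant depends on the source and the channel. For $\delta>0$ the order $N^{-1/2}$ cannot be improved, since even an observer of $\mathbf X$ must estimate a Bernoulli parameter from $N$ trials.

No rate of convergence of $\hat Q_l$ is assumed, and at a phase transition this convergence can be slow. The proof instead uses three kinds of averages that concentrate without any mixing. For $l\le k$, patterns $x,z\in\mathcal A^{B_l}$ and $a\in\mathcal A$, consider
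$$Y_i=\prod_{j\in B_l}\Pi_\delta^{-1}(Z_{i+j},x_j)-1\{X_{i+B_l}=x\}, \tag{14a}$$
$$Y_i=1\{X_{i+B_l^\circ}=x_{B_l^\circ}\}\big(1\{X_i=x_0\}-\gamma(x_0\mid x_{B_r^\circ})\big)\qquad(l\ge r), \tag{14b}$$
$$Y_i=1\{Z_{i+B_l^\circ}=z_{B_l^\circ}\}\big(\Pi_\delta^{-1}(Z_i,a)\Pi_\delta(a,z_0)-1\{X_i=a,Z_i=z_0\}\big). \tag{14c}$$
These satisfy $|Y_i|\le K$ with $K=2\kappa^{b_l}$, $K=1$ and $K=2\kappa$, respectively.

*Lemma 2:* Almost surely, for all large $n$, every family in (14) satisfies
$$\Big|\frac1{|I|}\sum_{i\in I}Y_i\Big|\le6b_lK\eta .$$

**Proof:** As in Besag's coding method [4], split $I$ into $b_l$ classes according to the coordinates modulo $2l+1$. Within a class, the windows $i+B_l$ are disjoint. In (14a) and (14c), the variables of a class are independent and centered given $\mathbf X$. In (14b), $E[Y_i\mid X_{\ne i}]=0$ by (1), and the other variables of the class are functions of $X_{\ne i}$. In each case the class is a martingale difference sequence with at most $N$ terms.

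By the Azuma–Hoeffding inequality, a class sum exceeds $K\sqrt{8N\ln N}$ in absolute value with probability at most $2N^{-4}$. Since $b_k\le\sqrt{\ln N}$, there are $N^{o(1)}$ families and classes in all. The Borel–Cantelli lemma completes the proof, because $|I|\ge N/2$ for large $n$. □

The next claim says that an error in the crossover probability is visible to first order. Let $P_l^t=P_{Z_{B_l}}*\Pi_t^{-1}$.

*Claim 1:* Under the assumptions of Theorem 2, there are $l\ge r$ and $x\in\{0,1\}^{B_l}$ for which one of the following holds at $t=\delta$:

(a) $P_l^t(x)=0$ and $\frac{d}{dt}P_l^t(x)<0$;

(b) $\frac{d}{dt}H_r(P_l^t)(x)\ne0$.

**Proof:** Write $P$ for the law of $X_{B_l}$. Then $P_l^t=P*\Pi_\epsilon$ with $\epsilon=(\delta-t)/(1-2t)$, which may be negative. At $t=\delta$ we have $d\epsilon/dt<0$. Let a dot denote the derivative in $\epsilon$ at $0$, and let $x^j$ be $x$ with site $j$ flipped. Then
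$$\dot P(x)=\sum_{j\in B_l}\big(P(x^j)-P(x)\big). \tag{15}$$

Suppose some finite pattern has probability zero, and take $l\ge r$ so that $B_l$ contains it. The hypercube is connected, so there are $x$ and $j$ with $P(x)=0<P(x^j)$. Then $\dot P(x)>0$, which gives (a).

Now suppose that all finite patterns have positive probability. Put $\nabla_jh(x)=h(x^j)-h(x)$, and let $\mathcal N\subset B_r^\circ$ be the set of sites on which $\gamma$ actually depends. In a large window, for distinct interior sites $i,j$, we have $j-i\in\mathcal N$ if and only if $\nabla_i\nabla_j\ln P\not\equiv0$. Hence $\mathcal N=-\mathcal N$.

Since $r\ge1$ is minimal, some site of $\mathcal N$ has a coordinate equal to $r$. Order $\mathbb Z^d$ lexicographically with that coordinate first, and let $v=\max\mathcal N$. Then $2v\notin B_r$. Take $l=3r$.

Let $\rho_j(x)=P(x^j)/P(x)$. For $i\in\{0,2v\}$ we have $P(x)=\gamma(x_i\mid x_{i+\mathcal N})P(x_{B_l\setminus\{i\}})$. So $\rho_j$ can depend on $x_i$ only if $j-i\in\mathcal N\cup\{0\}$. For $i=0$ this forces $j\le v$, and for $i=2v$ it forces $j\ge v$. By (15),
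$$\nabla_0\nabla_{2v}(\dot P/P)=\nabla_0\nabla_{2v}\,\rho_v. \tag{16}$$
Because $\pm2v\notin\mathcal N$,
$$P(x)=\gamma(x_0\mid x_{\mathcal N})\,\gamma(x_{2v}\mid x_{2v+\mathcal N})\,P(x_{B_l\setminus\{0,2v\}}).$$
Correspondingly $\rho_v=\alpha\beta\sigma$, where $\alpha,\beta,\sigma$ are the ratios by which the three factors change when $x_v$ is flipped. The right side of (16) is therefore $\sigma\,(\nabla_0\alpha)(\nabla_{2v}\beta)$, with $\sigma>0$.

We have $\nabla_0\alpha\ne0$ exactly when flipping $x_v$ changes $\gamma(\cdot\mid x_{\mathcal N})$. Since $v\in\mathcal N$, this holds for some pattern on $\mathcal N\setminus\{v\}$. Since $-v\in\mathcal N$, likewise $\nabla_{2v}\beta\ne0$ for some pattern on $(2v+\mathcal N)\setminus\{v\}$. These two sets lie on opposite sides of $v$, so both patterns can be imposed together. Thus (16) is not identically zero.

Suppose (b) failed for every $x$. Then the two products in (12) would agree to first order in $\epsilon$. Taking logarithmic derivatives, $\dot P/P$ would be the sum of a function of $x_{B_l^\circ}$ and a function of $x_{B_r}$. Both are annihilated by $\nabla_0\nabla_{2v}$, a contradiction. □

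**Proof of Theorem 2:** The pair $(\mathbf X,\mathbf Z)$ is ergodic, being a factor of the product of an ergodic field and an i.i.d. field. We work on the probability-one event where Lemma 2 holds, where $\hat Q_l\to P_{Z_{B_l}}$ for every fixed $l$, and where no pattern of probability zero occurs in $\mathbf X$. Let $\delta_n$ be the largest grid point not exceeding $\delta$, so that $0\le\delta-\delta_n\le\eta$.

*Step 1: $\delta_n$ is $r$-admissible for large $n$.* Fix $r\le l\le k$. Write $b=b_l$ and $p=\hat P_l^{\delta_n}$, and let $q$ be the empirical distribution of the clean patterns $X_{i+B_l}$, $i\in I$. Lemma 2 for (14a), together with (11), gives
$$\|p-q\|_1\le12bM^b\kappa^b\eta+2b\kappa^{b+1}\eta\le13bM^b\kappa^{2b}\eta\le\tau_l. \tag{17}$$
In particular $p\ge-\tau_l$.

Abbreviate $\gamma=\gamma(x_0\mid x_{B_r^\circ})$. Lemma 2 for (14b), with windows $B_l$ and $B_r$, shows that both $q(x)-\gamma\, q(x_{B_l^\circ})$ and $q(x_{B_r})-\gamma\, q(x_{B_r^\circ})$ are at most $6b\eta$ in absolute value. Hence $|H_r(q)(x)|\le12b\eta$. Since $\|p\|_1\le\kappa^b$,
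$$|H_r(p)(x)|\le12b\eta+4\kappa^b\|p-q\|_1\le64bM^b\kappa^{3b}\eta\le\tau_l .$$

*Step 2: Consistency.* By Step 1, $\hat r\le r$ for large $n$. Every subsequence therefore has a further subsequence along which $\hat r$ equals a constant $R\le r$ and $\hat\delta$ tends to some $t\in[0,\mathcal U]$. For fixed $l$ we have $\tau_l\to0$, so (13) gives $P_l^t\ge0$ and $H_R(P_l^t)=0$ for all $l\ge R$.

The functions $P_{Z_D}*\Pi_t^{-1}$, with $D$ finite, thus form a consistent and translation-invariant family of probability distributions. They define a Markov field of radius $R$ whose output through $\Pi_t$ has law $P_{\mathbf Z}$. By Corollary 1, $t=\delta$ and this field has law $P_{\mathbf X}$, so $R=r$. Hence $\hat\delta\to\delta$, and $\hat r=r$ for large $n$.

*Step 3: The rate.* By Steps 1 and 2, $\hat\delta\ge\delta_n$ for large $n$. Take $l$ and $x$ from Claim 1. In case (a), let $G_n(t)=\hat P_l^t(x)$. In case (b), let $G_n(t)=\pm H_r(\hat P_l^t)(x)$, with the sign that makes the derivative in (b) negative.

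The derivative $G_n'(t)$ is a continuous function of $(t,\hat Q_l)$. So there is $c>0$ such that $G_n'\le-c$ on $[\delta_n,\hat\delta]$ for large $n$. Admissibility gives $G_n(\hat\delta)\ge-\tau_l$. Also $G_n(\delta_n)\le\tau_l$. In case (b) this is Step 1, and in case (a) it follows from (17) because $q(x)=0$. Therefore $0\le\hat\delta-\delta_n\le2\tau_l/c=O(\eta)$. □

## V. ALGORITHM

We now run the DUDE of [18] with the estimated channel. For $z\in\mathcal A^{B_k}$, let $z[y]$ be $z$ with its central symbol replaced by $y$, and define
$$\hat J^t(a,z)=\Pi_t(a,z_0)\sum_{y\in\mathcal A}\hat Q_k(z[y])\,\Pi_t^{-1}(y,a),$$
$$\hat f(z)=\arg\min_{\hat x}\sum_{a\in\mathcal A}\hat J^{\hat\delta}(a,z)\,\Lambda(a,\hat x), \tag{18}$$
with ties broken by a fixed rule.

**Algorithm: Blind Markov Denoiser**

1. Count the patterns of $Z_{B_n}$ to obtain $\hat Q_k$ and its marginals $\hat Q_l$.
2. For $R=0,1,\dots,k$, test (13) at every grid point. Stop at the first $R$ for which some point passes.
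3. Let $\hat\delta$ be the largest point that passes.
4. Tabulate $\hat f$ from (18).
5. Output $\hat X_i=\hat f(Z_{i+B_k})$ for $i\in I$, and $\hat X_i=Z_i$ otherwise.

Steps 1 and 5 take $O(Nb_k)$ operations. Steps 2–4 involve $O(\sqrt N)$ grid points and tables of size $M^{b_k}=N^{o(1)}$. The total is $O(N\sqrt{\log N})$ arithmetic operations. No likelihood or partition function is evaluated.

*Theorem 3:* For every $d\ge1$, every ergodic binary Markov field $\mathbf X$ on $\mathbb Z^d$ that is not i.i.d., and every $\delta\in[0,\mathcal U]$, the above denoiser satisfies
$$\limsup_{n\to\infty}L_n\le\mathbb D(P_{\mathbf X},\Pi_\delta)\quad\text{a.s.},\qquad\lim_{n\to\infty}EL_n=\mathbb D(P_{\mathbf X},\Pi_\delta).$$
Moreover, almost surely, its average loss on $I$ exceeds that of the best sliding-window rule of radius $k$, chosen with knowledge of $\mathbf X$ and $\mathbf Z$, by at most $N^{-1/2+o(1)}$.

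**Proof:** Let $J$ be the empirical distribution of the pairs $(X_i,Z_{i+B_k})$, $i\in I$. The difference $\hat J^\delta(a,z)-J(a,z)$ is the average of (14c) with $l=k$. By Lemma 2 and (11), almost surely for large $n$,
$$e_n:=\|\hat J^{\hat\delta}-J\|_1\le12b_k\kappa M^{b_k+1}\eta+4\kappa^2|\hat\delta-\delta|. \tag{19}$$
By Theorem 2, $e_n\le N^{-1/2+o(1)}$.

The average loss on $I$ of a rule $f$ is $\sum_{a,z}J(a,z)\Lambda(a,f(z))$, and $\hat f$ minimizes this expression with $\hat J^{\hat\delta}$ in place of $J$. So $\hat f$ is within $2\Lambda_{\max}e_n$ of the best rule. This proves the last assertion.

Fix $m$, and let $f_m$ be the Bayes rule for $X_0$ based on $Z_{B_m}$, with risk $\mathbb D_m$. It is among the competing rules once $k\ge m$, and its average loss tends to $\mathbb D_m$ by the ergodic theorem. Since $|I|/N\to1$ and $e_n\to0$, we obtain $\limsup L_n\le\mathbb D_m$ a.s. By martingale convergence, $\mathbb D_m$ decreases to (2), which gives the almost sure bound. Since $L_n$ is bounded, Fatou's lemma gives $\limsup EL_n\le\mathbb D$. The reverse inequality holds for every denoiser. □

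## VI. THE ROLE OF THE ASSUMPTIONS

*Example 1 (Memory is needed [11], [12]):* A Bernoulli($q$) output, $0<q\le\mathcal U$, arises from the noiseless channel, and also from the all-zero source through a BSC($q$). Under Hamming loss both Bayes envelopes are zero, but the two expected losses of any denoiser sum to at least $q$.

*Example 2 (Exponentially decaying memory is not enough):* Let the source be a symmetric first-order chain passed through a BSC($\delta_s$), as in the experiments of [12]. Its conditional probabilities have exponentially decaying dependence on distant symbols [17]. The output law depends on $(\delta_s,\delta)$ only through $\delta_s+\delta-2\delta_s\delta$, so $\delta$ is not identifiable in this class.

*Example 3 (Invariance under all translations is needed):* Let $\mathbf Y$ be a symmetric binary first-order chain with transition probability $p\in(0,1/2)$, and let $0<\epsilon\le p^2$. Given the even-indexed symbols, the odd-indexed ones are independent. Each has a law that depends on its two neighbors and gives both values probability greater than $p^2$. Multiplying these laws by $\Pi_\epsilon^{-1}$ therefore gives valid laws. Together with the even symbols of $\mathbf Y$, they define a process $\mathbf X$.

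Applying a BSC($\epsilon$) at the odd sites of $\mathbf X$ recovers the law of $\mathbf Y$. So the full output $\mathbf Z$ is distributed as $\mathbf Y$ with noise at the even sites only. In both $\mathbf X$ and $\mathbf Z$, the law of a symbol given all the others depends only on sites within distance two. Both processes are invariant under shifts by two, and neither has independent components. The proof of Proposition 1 breaks down because the witnesses of $\mathbf X$ respond to even sites and those of $\mathbf Z$ to odd sites.

## VII. BEYOND BINARY ALPHABETS

### A. General Channels

Condition (4) is also sufficient. A question about fields of all ranges and dimensions thus has a single-letter answer.

*Theorem 4:* For a positive channel $\Pi$ on a finite alphabet and any $d\ge1$, the following are equivalent.

(i) Some Markov field on $\mathbb Z^d$ that is not i.i.d. has a Markov output.

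(ii) Condition (4) holds for some $\mu$ and some $\varphi,\psi$ that are nonconstant on the support of $\mu$.

(iii) Some stationary first-order chain that is not i.i.d. has an output that is a first-order chain.

**Proof:** Proposition 1 shows that (i) implies (ii). To see that (iii) implies (i), place independent copies of the chain on the lines parallel to one axis.

Assume (ii). Shifting and scaling preserve (4), so we may assume that $\varphi$ and $\psi$ have mean zero under $\mu$ and that $|\varphi|,|\psi|<1$. The transition matrix $T(a,a')=\mu(a')(1+\psi(a)\varphi(a'))$ has stationary law $\mu$, and the resulting chain is not i.i.d.

Let $(\xi_i,\zeta_i)$ be independent copies of $(\xi,\zeta)$, and let $\nu=\mu\Pi$. The output of the chain has probabilities
$$P(z_1,\dots,z_m)=\prod_{i\le m}\nu(z_i)\;E\Big[\prod_{i<m}\big(1+\psi(\xi_i)\varphi(\xi_{i+1})\big)\,\Big|\,\zeta_1=z_1,\dots,\zeta_m=z_m\Big].$$
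When the inner product is expanded, each site carries one of $1,\varphi,\psi,\varphi\psi$. Let $\tilde\varphi,\tilde\psi$ be the conditional means of $\varphi(\xi),\psi(\xi)$ given $\zeta$. By (4), the four conditional means are $1,\tilde\varphi,\tilde\psi,\tilde\varphi\tilde\psi$. Hence
$$P(z_1,\dots,z_m)=\prod_{i\le m}\nu(z_i)\prod_{i<m}\big(1+\tilde\psi(z_i)\tilde\varphi(z_{i+1})\big),$$
which is the law of a first-order chain. □

### B. The Symmetric Channel

Consider the family $\Pi_\delta$, $0\le\delta<(M-1)/M$, studied in [12]. Say that a Markov field $\mathbf X$ *determines the channel* if, for all $\delta,\delta'$ in this range and all Markov fields $\mathbf X'$, the equality $P_{\mathbf X}*\Pi_\delta=P_{\mathbf X'}*\Pi_{\delta'}$ implies $\delta=\delta'$.

Say that $\mathbf X$ *separates symbols* if, for some translation-invariant total order, every two distinct symbols lie in the support of a left witness whose response distinguishes them. The witness may depend on the pair. For example, a first-order chain with a positive transition matrix and distinct rows separates symbols, whatever the rank of the matrix. So does a nearest-neighbor Potts field with nonzero finite coupling.

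*Theorem 5:* For the $M$-ary symmetric channels:

(a) If $M\le3$, every Markov field that is not i.i.d. determines the channel.

(b) If $M\ge4$, there is a first-order chain, not i.i.d., whose output is a first-order chain for every $\delta$.

(c) For every $M$, a Markov field that separates symbols determines the channel.

**Proof:** Write $\Pi_\delta(a,z)=\theta\,1\{a=z\}+(1-\theta)/M$, where $\theta=1-M\delta/(M-1)$. The parameter $\theta$ multiplies under composition. As in Corollary 1, if $\delta\ne\delta'$ then one of $\mathbf X,\mathbf X'$ is distributed as the output of the other through a symmetric channel with $0<\theta<1$.

We solve (4) for such a channel. Let $\varphi_0,\psi_0$ be $\varphi,\psi$ minus their means under $\mu$. Put $\nu=\mu\Pi$ and $m=E_\mu[\varphi_0\psi_0]$. For any function $h$,
$$\nu(z)\,E[h(\xi)\mid\zeta=z]=\theta\mu(z)h(z)+\frac{1-\theta}{M}E_\mu h. \tag{20}$$
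Since $\nu(z)-\theta\mu(z)=(1-\theta)/M$, condition (4) becomes
$$\theta\mu(z)\varphi_0(z)\psi_0(z)=-m\,\nu(z)\quad\text{for all }z.$$
Summing over $z$ gives $\theta m=-m$, so $m=0$. Thus (4) is equivalent to
$$\mu(z)\varphi_0(z)\psi_0(z)=0\quad\text{for all }z. \tag{21}$$

A centered function that is nonconstant on the support of $\mu$ is nonzero at two or more of its points. So (21) requires $M\ge4$, and (a) follows from Proposition 1.

For (b), take $\mu$ uniform, $\varphi=\frac12(1,-1,0,0,0,\dots)$ and $\psi=\frac12(0,0,1,-1,0,\dots)$. These satisfy (21), and the chain built from them in Theorem 4 does not depend on $\delta$.

For (c), note first that (5) and (20) give
$$\chi(z)-E_\nu\chi=\theta\mu(z)\psi_0(z)/\nu(z). \tag{22}$$

Suppose $\mathbf X'$ is the output of $\mathbf X$. Use the order in which $\mathbf X$ separates symbols. Fix a right witness of $\mathbf X'$, and let $a,a'$ be a maximizer and a minimizer of its response $\chi$. Apply Proposition 1 with a left witness of $\mathbf X$ that distinguishes $a$ and $a'$. Since $\nu$ has full support, (22) is nonzero at both symbols. By (21), $\varphi_0(a)=\varphi_0(a')=0$, a contradiction.

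Suppose instead that $\mathbf X$ is the output of $\mathbf X'$. Reverse the order, so that the separating witnesses of $\mathbf X$ become right witnesses. Fix a left witness of $\mathbf X'$, and let $a,a'$ maximize and minimize its response $\varphi$ on its support. Apply Proposition 1 with a right witness of $\mathbf X$ for which $\chi(a)\ne\chi(a')$. Now $\mu\varphi_0$ is nonzero at both symbols. By (21) and (22), $\chi(a)=\chi(a')=E_\nu\chi$, again a contradiction. □

*Corollary 2:* Let $\delta\le\mathcal U<(M-1)/M$, and let $\mathbf X$ be an ergodic field covered by part (a) or (c) of Theorem 5. Then $\hat\delta\to\delta$ a.s., and the denoiser of Section V satisfies $EL_n\to\mathbb D(P_{\mathbf X},\Pi_\delta)$.

**Proof:** Lemma 2 and Steps 1 and 2 of Theorem 2 hold as written, with Theorem 5 in place of Corollary 1. Then $e_n\to0$ in (19), which is all that the last paragraph of the proof of Theorem 3 requires. □

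## VIII. CONCLUSIONS

For binary and ternary ergodic Markov sources of any range and dimension, uncertainty about a symmetric channel has no asymptotic cost unless the source is i.i.d. The true noise level is the only one whose removal leaves a Markov field, and it can be found from the same pattern counts that the DUDE collects. For larger alphabets exceptions exist, and the positive channels that admit them are characterized by the single-letter condition (4).

The guarantees are asymptotic and hold source by source. We have not optimized the thresholds in (13) or evaluated the scheme on data. We also leave open whether Corollary 1 extends to arbitrary pairs of asymmetric binary channels, and where between finite range and exponentially decaying memory identifiability is lost.
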